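# A Denjoy–Young–Saks Theorem for Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dini derivatives of vector-valued functions may be infinite. Crespi and Schrage handle this by letting the derivatives take values in a complete lattice of closed convex sets. We ask which of these values an arbitrary function with $m$ criteria can take on a set of positive measure, and how the derivatives in opposite directions are related there. For $m=1$ the answer is the Denjoy–Young–Saks theorem.

For $m\ge2$ the upper derivatives obey the classical relations almost everywhere. The lower derivatives either obey them or are invariant along a common line. We determine all possible values for every $m$, and all possible pairs of opposite derivatives for $m=2,3$, up to arbitrarily small linear distortions. Luzin's theorem on infinite derivatives can fail at every point as soon as there are two criteria. Young's countable set of corners becomes a set of zero $(m-1)/2$-dimensional measure, and it can have positive length exactly when $m\ge4$.

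## 1 Introduction

Optimality conditions for a nonsmooth problem
$$\min\psi(x),\quad x\in S,\tag{VOP}$$
whose image space is ordered by a cone $C$, are often written as variational inequalities for a Dini derivative of $\psi$. Difference quotients can be unbounded, so infinite values are needed. These have been added coordinatewise [1] or as directions at infinity [6]. Crespi and Schrage [4] avoid such a choice. They pass to $f=\psi+C$ and define upper and lower derivatives $f^\uparrow$, $f^\downarrow$ in a complete lattice of closed convex sets. Translates of $C$ are the finite values, and every other set acts as an infinite element.

For real functions it is well known how often infinite values occur. Let $\varphi:\mathbb R\to\mathbb R$ be arbitrary and put $\varphi^\downarrow(t,u)=\liminf_{s\downarrow0}(\varphi(t+su)-\varphi(t))/s$. The Denjoy–Young–Saks theorem [12, Ch. IX, §4] states that for almost every $t$
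$$\varphi^\downarrow(t,1)=-\varphi^\downarrow(t,-1)\in\mathbb R\quad\text{or}\quad\varphi^\downarrow(t,1)=\varphi^\downarrow(t,-1)=-\infty.\tag{DYS}$$
This contains Luzin's theorem that a derivative equals $+\infty$ only on a null set. Moreover, by a theorem of G. C. Young, the points with $\varphi^\downarrow(t,1)>-\varphi^\downarrow(t,-1)$ are countable [12, Ch. IX, §1].

In this paper we ask what these statements become for the derivatives of [4]. Scalarization does not settle the matter. Each weighted sum of the criteria satisfies (DYS) outside its own null set, but the weights that determine $f^\downarrow$ at $t$ may move with $t$.

To our knowledge the question has not been considered. The extension of (DYS) in [14] enlarges the domain and keeps real values. The set-valued Rademacher theorem of [5] concerns graphical derivatives of Lipschitz maps. Closest to our bound on corners are the Morse–Sard theorems of Landis, Fu, Pavlica, Rataj and Zajíček for differences of convex functions and for distance functions; see [10] and the references there. They display the same exponent in dimensions two and three. Our functions are not even assumed measurable.

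We prove that the lower derivatives can violate the classical relations on a non-null set only if they are invariant along a common line. Conversely, a single such line allows a continuous function to have any prescribed lower derivative almost everywhere, up to a small linear distortion. Corners are more restricted, as each line allows only one half of a Hausdorff dimension. One borderline family of corners, which exists only for $m\ge4$, is left undecided.

Section 2 fixes the notation and bounds the set of sharp minimizers of weighted sums. Section 3 relates the derivatives to their scalarizations and constructs functions with prescribed derivatives. Section 4 contains the classification.

## 2 Setting

Throughout, $Z=\mathbb R^m$ with $m\ge2$, and $C\subset Z$ is a closed convex pointed cone with an interior point $e$. We write $K^+=\{w\mid\langle w,z\rangle\ge0\ \forall z\in K\}$, so $C^+$ is pointed and has nonempty interior. Relative interiors are denoted by $\operatorname{ri}$, and unnormalized Hausdorff measures by $\mathcal H^d$. Dini derivatives only involve restrictions to lines, so we consider functions on $\mathbb R$ and directions $u\in\{1,-1\}$.

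The image space is $\mathcal G=\{A\subseteq Z\mid A=\operatorname{cl}\operatorname{co}(A+C)\}$, ordered by $\supseteq$. Thus $\emptyset$ plays the role of $+\infty$ and $Z$ that of $-\infty$. For nonempty $A\in\mathcal G$ with recession cone $0^+A$, set
$$\operatorname{lin}A=0^+A\cap(-0^+A),\qquad D(A)=(0^+A)^+,\qquad\iota_A(w)=\inf_{z\in A}\langle w,z\rangle.$$
The cone $D(A)$ is the closure of the domain of the closed concave function $\iota_A$. Hence, compare [11],
$$A=\{z\mid\langle w,z\rangle\ge\iota_A(w)\ \ \forall w\in\operatorname{ri}D(A)\}.\tag{2.1}$$

**Definition 2.1.** A pair $(A_1,A_{-1})$ of elements of $\mathcal G$ is

(a) a *Denjoy pair* if $A_u=uz+K$ for $u=\pm1$, with some $z\in Z$ and some closed convex cone $K\supseteq C$;

(b) *ruled* if there is $\ell\ne0$ with $A_u+\mathbb R\ell=A_u$ for $u=\pm1$, empty sets being allowed;

(c) a *corner* if both sets are nonempty, $A_1\cap(-A_{-1})=\emptyset$, and $0^+A_1\cap(-0^+A_{-1})$ is a linear subspace.

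For one criterion, (a) is (DYS) and (c) describes Young's points with finite derivatives.

The next lemma is a known type of Morse–Sard estimate, compare [2, 3].

**Lemma 2.2.** *Let $(S,d)$ be a metric space, $k\ge1$ and $P\subseteq\mathbb R^k$. If $h:P\to S$ satisfies $d(h(y),h(y'))\le M|y-y'|^2$, then $\mathcal H^{k/2}(h(P))=0$.*

*Proof.* We may assume that $P$ is bounded and, after completing $S$, compact. For $j\in\mathbb N$ and $\delta>0$ consider the closed set
$$P_{j,\delta}=\{y\in P\mid\operatorname{dist}(y+v,P)\le|v|/j\text{ whenever }|v|\le\delta\}.$$
Let $y,y'\in P_{j,\delta}$ and $r=|y-y'|\le\delta$. Divide $[y,y']$ into $j$ equal parts and move each division point into $P$, by at most $r/j$. The resulting chain gives $d(h(y),h(y'))\le9Mr^2/j$. Therefore
$$\mathcal H^{k/2}(h(P_{j,\delta}))\le(9M/j)^{k/2}\,\mathcal H^k(P).$$
As $\delta\downarrow0$, the sets $P_{j,\delta}$ increase to a set containing all density points of $P$. The rest of $P$ is $\mathcal H^k$-null, so its image is $\mathcal H^{k/2}$-null. The bound thus holds for $h(P)$, and we let $j\to\infty$. ∎

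A point $x$ is a *sharp local minimizer* of $\varphi:S\to\mathbb R$ if $\varphi(x')\ge\varphi(x)+c\,d(x,x')$ for some $c>0$ and all $x'$ near $x$.

**Proposition 2.3.** *Let $S$ be a separable metric space, and let $q:S\to\mathbb R$ and $p:S\to\mathbb R^k$ be arbitrary. The points that are sharp local minimizers of $q-\langle a,p\rangle$ for some $a\in\mathbb R^k$ form an $\mathcal H^{k/2}$-null set if $k\ge1$, and a countable set if $k=0$.*

*Proof.* Choose $a(x)$ for each such point. The set splits into countably many pieces $F$, each with a constant $c>0$ such that
$$q(x')-q(x)-\langle a(x),p(x')-p(x)\rangle\ge c\,d(x,x')\qquad(x,x'\in F).$$
Interchanging the points and adding gives $\langle a(x')-a(x),p(x')-p(x)\rangle\ge2c\,d(x,x')$. If $k=0$, then $F$ has at most one point. Otherwise we use Minty's variable $y=a+p$ from [9]. It satisfies $|y(x')-y(x)|^2\ge8c\,d(x,x')$, so Lemma 2.2 applies to the inverse of $y|_F$. ∎

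## 3 Dini Directional Derivatives

Let $\psi:\mathbb R\to Z$, $f=\psi+C$ and $\Delta_s(t,u)=(\psi(t+su)-\psi(t))/s$. The derivatives of [4, Definition 3.1] are
$$f^\uparrow(t,u)=\operatorname{cl}\bigcup_{\delta>0}\bigcap_{0<s\le\delta}(\Delta_s(t,u)+C),\qquad f^\downarrow(t,u)=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\bigcup_{0<s\le\delta}(\Delta_s(t,u)+C).$$
Always $f^\uparrow\subseteq f^\downarrow$, and a common value is denoted by $f'(t,u)$. We call $(f^\downarrow(t,1),f^\downarrow(t,-1))$ *the pair at $t$*. With $\varphi_w=\langle w,\psi\rangle$, separation gives [4, Proposition 3.10]
$$f^\downarrow(t,u)=\{z\mid\langle w,z\rangle\ge\varphi_w^\downarrow(t,u)\ \ \forall w\in C^+\}.\tag{WR}$$
The function $w\mapsto\varphi_w^\downarrow(t,u)$ is superadditive and positively homogeneous on the convex cone
$$D_t(u)=\{w\in C^+\mid\varphi_w^\downarrow(t,u)>-\infty\}.$$

**Lemma 3.1.** *The set $A=f^\downarrow(t,u)$ is invariant under translations by $D_t(u)^\perp$. It is empty if and only if $\varphi_w^\downarrow(t,u)=+\infty$ for some $w\in C^+$. If it is nonempty, then $0^+A=D_t(u)^+$.*

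*Proof.* A finite concave function on $D_t(u)$ has an affine majorant, and a linear one if it is positively homogeneous. All claims now follow from (WR). ∎

We call $w\in Z$ a *kink weight* at $t$ if there is a rational $r$ with $\varphi_w^\downarrow(t,u)>ur$ for $u=\pm1$. This means that $t$ is a sharp local minimizer of $\tau\mapsto\varphi_w(\tau)-r\tau$. Kink weights are nonzero, and their positive multiples are kink weights.

**Lemma 3.2.** *Let the pair $(A_1,A_{-1})$ at $t$ be a corner. Then*
$$D_t(1)-D_t(-1)=(\operatorname{lin}A_1\cap\operatorname{lin}A_{-1})^\perp,$$
*and the kink weights at $t$ include a nonempty relatively open subset of $V=(\operatorname{lin}A_1+\operatorname{lin}A_{-1})^\perp$. In particular $V\ne\{0\}$.*

*Proof.* Write $D_u=D_t(u)$ and $\alpha_u(w)=\varphi_w^\downarrow(t,u)$. By Lemma 3.1, $\alpha_u$ is finite on $D_u$, and $(D_1-D_{-1})^+=0^+A_1\cap(-0^+A_{-1})$. This cone is a subspace, so it equals $\operatorname{lin}A_1\cap\operatorname{lin}A_{-1}$. A convex set whose closure is a subspace is that subspace, which proves the first claim.

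It follows that $0\in\operatorname{ri}D_1-\operatorname{ri}D_{-1}$. Thus $O=\operatorname{ri}D_1\cap\operatorname{ri}D_{-1}$ is nonempty, and it is open in $\operatorname{span}D_1\cap\operatorname{span}D_{-1}=V$.

Suppose $\alpha_1+\alpha_{-1}\le0$ on $D_1\cap D_{-1}$. Since $O\neq\emptyset$, Fenchel's duality theorem [11, Theorem 31.1] and homogeneity give $z$ with $\alpha_u\le u\langle\cdot,z\rangle$ on $D_u$ for both $u$. Then $z\in A_1\cap(-A_{-1})$, a contradiction. So $\alpha_1+\alpha_{-1}$ is positive somewhere. By concavity it is positive at a point of $O$, and by continuity near that point. ∎

We next construct functions with prescribed derivatives. These have to be allowed to tilt with $t$. Indeed, if $f^\downarrow(t,u)=\{z\mid\langle w,z\rangle\ge c_u\}$ for a fixed $w\ne0$ and real $c_{\pm1}$ on a non-null set, then (DYS) forces $c_1+c_{-1}=0$. Tilting does not affect the properties in Definition 2.1.

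**Definition 3.3.** A pair $(A_1,A_{-1})$ is *realized almost everywhere* if for every $\varepsilon>0$ there are a continuous $\psi$ and linear automorphisms $T_t$ with $\|T_t-I\|<\varepsilon$ such that
$$f^\downarrow(t,u)=T_tA_u\qquad(u=\pm1)$$
for almost all $t$. Realization on a set of positive measure, or of a given dimension, is defined in the same way.

Call $A\in\mathcal G$ *interior* if $A=\emptyset$ or $D(A)\setminus\{0\}\subseteq\operatorname{int}C^+$. In the second case $D(A)\subseteq T^*C^+$ for all $T$ near $I$. It suffices to realize pairs of interior sets. Indeed, for $w_0\in\operatorname{int}C^+$ and small $\varepsilon>0$, the inverse adjoint of $w\mapsto w+\varepsilon\langle w,e\rangle w_0$ maps every element of $\mathcal G$ to an interior one.

Given automorphisms $T_t$, put
$$\gamma_{t,u}(\omega)=\liminf_{s\downarrow0}\langle\omega,T_t^{-1}\Delta_s(t,u)\rangle.$$

**Lemma 3.4.** (a) *If $\gamma_{t,u}(\omega)=+\infty$ for some $\omega\in T_t^*C^+$, then $f^\downarrow(t,u)=\emptyset$.*

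(b) *Let $\emptyset\neq A\in\mathcal G$ and $D(A)\subseteq T_t^*C^+$. If $\gamma_{t,u}\le\iota_A$ on $Z$, with equality on $\operatorname{ri}D(A)$, then $f^\downarrow(t,u)=T_tA$.*

*Proof.* We have $\varphi_w^\downarrow(t,u)=\gamma_{t,u}(T_t^*w)$. Apply (WR) and (2.1). ∎

**Proposition 3.5.** *Every Denjoy pair $(z+K,-z+K)$ is realized almost everywhere, with $T_t=I$.*

*Proof.* Let $(v_n)$ run through a dense set of unit vectors of $K$, each appearing infinitely often. Take a continuous $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1,\infty)$ and $\chi'=0$ almost everywhere. Set
$$N_n=2^{3^n},\qquad\chi_n(t)=N_n^{-1/2}\chi\big(2^n\operatorname{dist}(N_nt,\mathbb Z)\big),\qquad\psi(t)=tz+\sum_n\chi_n(t)v_n.$$
For almost every $t$, all $\chi_n'(t)$ vanish and, by the Borel–Cantelli lemma, $\operatorname{dist}(N_nt,\mathbb Z)\ge2^{1-n}$ for all $n\ge n_0(t)$. Then
$$\Delta_s(t,u)=uz+s^{-1}\sum_{n\ge n_0}\chi_n(t+su)v_n+o(1),$$
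so $f^\downarrow(t,u)\subseteq uz+K$.

For $s\in[2^{-n}/N_n,1/N_n]$, the terms of this sum before the $n$-th vanish, and the later ones contribute $o(1)$. On this interval $\chi_n(t+su)/s$ is continuous, starts at $0$ and reaches $N_n^{1/2}$. Hence every point of $uz+K$ is a cluster point of $\Delta_s(t,u)$ and belongs to $f^\downarrow(t,u)$. ∎

The following construction needs only one line. Its odd steps are modelled on the lacunary path with divergent Lévy area in [8, Example 2.8]. The steps are combined by a paraproduct, as in [7].

**Proposition 3.6.** *Let $|\ell|=1$, $Y=\ell^\perp$, $z,v\in Y$ and $0<\eta\le1$. Let $B_1,B_{-1}\subseteq Y$ be at most countable, possibly empty. There are continuous $\psi:\mathbb R\to Z$ and $a:\mathbb R\to Y$ with $|a|\le\eta$ such that the following holds for $T_t=I+\langle\ell,\cdot\rangle a(t)$ and $u=\pm1$.*

(a) *For every $t$ and every $\omega\in Y$,*
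$$\gamma_{t,u}(\omega)\ge\min\Big\{\inf_{b\in B_u}\langle\omega,b\rangle,\ \lim_{\lambda\to\infty}u\langle\omega,z+\lambda v\rangle\Big\}.$$

(b) *For almost every $t$, we have $\gamma_{t,u}(\omega)\le\inf_{b\in B_u}\langle\omega,b\rangle$ for all $\omega\in Y$, and $\gamma_{t,u}(\omega)=-\infty$ for all $\omega\notin Y$.*

*Proof.* **Step 1: periodic blocks.** Let $c_n=v/n$ for odd $n$ and $c_n=0$ for even $n$. Put $z_n=z+\sum_{j<n}c_j$ and $\varepsilon_n=1/(10n)$. We define smooth $1$-periodic functions $P_n:\mathbb R\to\mathbb R$ and $Q_n,G_n:\mathbb R\to Y$, and write
$$r_n(t,t')=G_n(t')-G_n(t)-(P_n(t')-P_n(t))Q_n(t).$$

For odd $n$ take
$$P_n(t)=\cos2\pi t,\qquad Q_n(t)=\frac{\sin2\pi t}{\pi}\,c_n,\qquad G_n(t)=\frac{\sin4\pi t}{4\pi}\,c_n.$$
Then $|r_n(t,t')|\le3|c_n|\,|t'-t|$.

For even $n$, list all pairs $(b,u)$ with $b\in B_u$ as $(b_i,u_i)_{i\ge1}$, repeating terms so that $|b_i|=O(i)$. If there are no such pairs, let the even blocks be zero. If $n$ is $2^i$ times an odd number, put
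$$y_n=b_i-u_iz_n,\qquad G_n=0,\qquad Q_n=-\theta_ny_n.$$
Here $P_n$ and $\theta_n$ are smooth and $1$-periodic, and are chosen as follows:

- $P_n\geq0$ has maximum $1$ and support in $\mathbb Z+u_i[0,\varepsilon_n^2]$;
- $\theta_n$ has support in $\mathbb Z-u_i[\varepsilon_n,4\varepsilon_n]$, and $0\le\theta_n(-u_i\sigma)\le\sigma$ for $\sigma\in[0,1]$, with $\theta_n(-u_i\sigma)=\sigma$ on $[2\varepsilon_n,3\varepsilon_n]$.

The supports are disjoint, so $r_n(t,t')=\theta_n(t)P_n(t')y_n$. For $s>0$ this gives
$$r_n(t,t+u_is)/s\in[0,1]\,y_n,\qquad|r_n(t,t-u_is)|/s\le8\varepsilon_n|y_n|.\tag{3.1}$$
Since $|y_n|=O(\log n)$, we have $\varepsilon_n|y_n|\to0$.

For every $n$ we have $G_n'-P_n'Q_n=c_n$. So there is $M_n\ge1$ bounding $|P_n|$, $|Q_n|$, $|G_n|$, $|P_n'|$, $|Q_n'|$, $|r_n|$ and $|r_n(t,t+s)-c_ns|/s^2$. Choose positive integers $N_n$ such that $10nN_n$ divides $N_{n+1}$ and
$$M_nN_n^{-1/2}\Big(1+\sum_{j<n}M_jN_j\Big)\le\eta2^{-n}.\tag{3.2}$$

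**Step 2: superposition.** Put $p_n(t)=N_n^{-1/2}P_n(N_nt)$ and $a_n(t)=N_n^{-1/2}Q_n(N_nt)$. Subscripts $<n$ and $>n$ denote the corresponding sums. The series
$$p=\sum_np_n,\qquad a=\sum_na_n,\qquad q_0=\sum_n\big(N_n^{-1}G_n(N_n\,\cdot)+p_na_{<n}\big)$$
converge uniformly, and $|a|\le\eta$. Writing $\delta h=h(t')-h(t)$ and expanding, we get
$$\delta q_0-\delta p\;a(t)=\sum_nN_n^{-1}r_n(N_nt,N_nt')+\sum_n\big(p_{>n}(t')\,\delta a_n-\delta p_n\,a_{>n}(t)\big).$$
After division by $t'-t$, the $n$-th term of the last sum is bounded by $2M_nN_n^{1/2}\sum_{j>n}M_jN_j^{-1/2}$. These bounds are summable by (3.2). As $t'\to t$, the divided sum therefore tends to $g(t)$, where $g=\sum_n(p_{>n}a_n'-p_n'a_{>n})$ is continuous. Define
$$q(t)=q_0(t)-\int_0^tg+tz,\qquad\psi=p\,\ell+q.$$
For $t'=t+su$ we have
$$T_t^{-1}\Delta_s(t,u)=\frac{\delta p}{s}\,\ell+R,\qquad R=\frac{\delta q-\delta p\;a(t)}{s}\in Y.$$

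Let $N_{n+1}^{-1/2}\le s<N_n^{-1/2}$. The blocks $j<n$ contribute $u\sum_{j<n}c_j$ to $R$, with error at most $s\sum_{j<n}M_jN_j\le2^{-n}$. The blocks $j>n$ contribute at most $\sum_{j>n}M_jN_j^{-1/2}\le2^{-n}$. Hence
$$R=uz_n+\frac{r_n(N_nt,\,N_nt+uN_ns)}{N_ns}+o(1).\tag{3.3}$$
By Step 1, $R$ is within $o(1)$ of $uz_n$ or of a segment $[uz_n,b]$ with $b\in B_u$. As $z_n=z+\lambda_nv$ with $\lambda_n\to\infty$, this proves (a).

**Step 3: typical points.** Let $J_n=[\frac2{10},\frac3{10}]$ for odd $n$, and $J_n=-u_i[2\varepsilon_n,3\varepsilon_n]$ for even $n$ as in Step 1. The events $\{t\in[0,1]\mid N_nt\in J_n+\mathbb Z\}$ are independent. Indeed, the first $n$ of them are unions of grid intervals of length $1/N_{n+1}$, and the later ones have period $1/N_{n+1}$. Their measures have infinite sum along each class $\{2^i(2j+1)\mid j\ge0\}$. So almost every $t$ lies in infinitely many events of each class. Fix such a $t$ and consider large indices $n$ of these events. All values of $s$ chosen below lie in $[2\varepsilon_n/N_n,2/N_n]$, so (3.3) applies by (3.2).

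Let $n$ be of class $i\ge1$, with $N_nt\in-u_i\sigma+\mathbb Z$ and $\sigma\in[2\varepsilon_n,3\varepsilon_n]$. Take $u=u_i$ and $N_ns\in[\sigma,\sigma+\varepsilon_n^2]$ with $P_n(N_nt')=1$. Then $R=b_i+o(1)$, which proves the first part of (b).

Let $n$ be odd. For either $u$ and either sign, take $N_ns\in[1,2]$ with $P_n(N_nt')=\pm1$. Since $|P_n(N_nt)|\le\frac12$, we get $\pm\delta p_n\ge\frac12N_n^{-1/2}$. By (3.2), $\sum_{j\ne n}|\delta p_j|\le2^{2-n}N_n^{-1/2}$. Thus $\pm\delta p/s\ge N_n^{1/2}/5\ge2^n/5$, while $R=O(\log n)$. This proves the second part. ∎

Corners will be obtained on Cantor sets, in the spirit of Whitney's example [13].

**Proposition 3.7.** *Let $A_1,A_{-1}\in\mathcal G$ be nonempty and invariant under translations by a subspace $L$ of dimension $k\in\{1,2,3\}$. The pair is realized on a compact set of Hausdorff dimension $k/2$ if $k\le2$, and of positive measure if $k=3$.*

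*Proof.* We may assume that both sets are interior. For small $\eta>0$ put
$$\rho_j=\frac{\eta\,2^{-j(j+1)/2}}{(j+1)!},\qquad\tau_0=\rho_1^2,\qquad\tau_j=\min\{(1-2^{-j})2^{-jk}\tau_{j-1},\ \rho_{j+1}^2\}.$$
Start with a cube of side $\rho_0$ in $L$, centred at $0$, and an interval of length $\tau_0$. To pass to level $j$, cut each cube and each interval into $2^{jk}$ equal cells. In each cell keep the concentric closed cube of side $\rho_j$, or the concentric closed interval of length $\tau_j$. Distinct cubes of level $j$ with the same parent are at distance at least $j\rho_j$.

Matching intervals with cubes, compatibly with inclusion, gives a Cantor set $E\subset\mathbb R$ and a continuous map $p:E\to L$. If $t,t'\in E$ are first separated at level $i$, then
$$|p(t')-p(t)|\ge i\rho_i,\qquad|t'-t|\le\tau_{i-1}\le\rho_i^2.\tag{3.4}$$

For $k\le2$, induction gives $\tau_j=\rho_{j+1}^2=2^{-j^2(1+o(1))}$. There are $2^{kj(j+1)/2}$ intervals of level $j$, and an interval shorter than $\tau_j$ meets at most two of them. These covers and the mass distribution principle give $\dim E=k/2$. For $k=3$, the first term in the minimum is at most $\tau_02^{-3j(j+1)/2}$, so it is eventually the smaller one. Since $\prod(1-2^{-j})>0$, the set $E$ has positive measure.

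Let $Y=L^\perp$ and let $e_0$ be the projection of $e$ onto $Y$. Put $\Phi(x)=x+|x|^2e_0$ for $x\in L$. For $t\in E$ define
$$\psi(t)=\Phi(p(t)),\qquad T_t=I+2\langle p(t),\cdot\rangle e_0.$$
Then $\|T_t-I\|=O(\eta)$, and for $x\in L$ and $y\in Y$,
$$T_t^{-1}\big(\Phi(x)+y-\psi(t)\big)=(x-p(t))+|x-p(t)|^2e_0+y.\tag{3.5}$$

Let $B_u$ be countable and dense in $A_u\cap Y$. Consider the triples $(u,b,x)$ in which $b\in B_u$, and $x$ is either $0$ or plus or minus a vector of a fixed orthonormal basis of $L$. List them as $(u_j,b_j,x_j)_{j\ge1}$, each infinitely often, with $|b_j|=O(\sqrt j)$.

For each interval $J$ of level $j\ge1$ choose $t_J\in E\cap J$ and $\sigma_J\in[j\rho_j^2,2j\rho_j^2]$ such that the points $\zeta_J=t_J+u_j\sigma_J$ are distinct and lie outside $E$. Set
$$\psi(\zeta_J)=\Phi\big(p(t_J)+\sqrt j\,\rho_jx_j\big)+\sigma_Jb_j.$$
Then $\psi$ is continuous on the compact set $\hat E=E\cup\{\zeta_J\}_J$. Extend it affinely to the bounded gaps and constantly to the unbounded ones.

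Fix $t\in E$. The set $\hat E$ accumulates at $t$ from both sides. A difference quotient taken at a point of a gap is a convex combination of those taken at its endpoints. So $\gamma_{t,u}$ can be computed along $t'=t+su\in\hat E$. Let $\omega\in D(A_u)\setminus\{0\}$, so that $\omega\in Y$ and $\langle\omega,e_0\rangle>0$. As $t'\to t$ there are three kinds of points.

(i) Let $t'\in E$. By (3.4), $|p(t')-p(t)|^2/s\to\infty$. By (3.5), $\langle\omega,T_t^{-1}\Delta_s\rangle\to+\infty$.

(ii) Let $t'=\zeta_J$ with $t\notin J$. Then $t$ and $t_J$ are first separated at a level $i\le j$, and $i\to\infty$. The distance $d=|p(t_J)-p(t)|$ satisfies $d\ge i\rho_i\ge j\rho_j$. Hence $\sqrt j\rho_j=o(d)$ and $s+\sigma_J|b_j|=o(d^2)$. Again the limit is $+\infty$.

(iii) Let $t'=\zeta_J$ with $t\in J$. Then $|t-t_J|\le\rho_j^2$ and $|p(t)-p(t_J)|\le\sqrt k\rho_j$. For large $j$ it follows that $u=u_j$, $s=\sigma_J(1+O(1/j))$ and
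$$T_t^{-1}\Delta_s(t,u)=\frac{\sqrt j\rho_j}{s}\,(x_j+o(1))+\frac{j\rho_j^2}{s}\,|x_j|^2e_0+b_j+o(1).$$
The first coefficient tends to infinity and the second is bounded.

The three cases give $\gamma_{t,u}\ge\iota_{A_u}$ on $D(A_u)$. In (iii), the triples with $x=0$ give $\gamma_{t,u}\le\iota_{A_u}$ on $Y$. The other triples give $\gamma_{t,u}=-\infty$ outside $Y$. Lemma 3.4 completes the proof. ∎

## 4 Main Results

We first prove the restrictions that hold for every function $\psi:\mathbb R\to Z$. The density argument in the next proof adapts the classical one of [12].

**Theorem 4.1.** *For almost every $t$ the following statements hold.*

(a) *Either both upper derivatives are empty, or $f^\uparrow(t,u)=uz+C$ for some $z\in Z$ and $u=\pm1$.*

(b) *Either the pair at $t$ is a Denjoy pair, or $D_t(1)\cup D_t(-1)$ does not span $Z$. In the latter case the pair is ruled.*

*Proof.* Suppose that a set $F\subseteq\mathbb R$, a constant $M$ and a nonempty open set $V\subseteq Z$ satisfy
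$$\langle v,\psi(t')-\psi(t)\rangle\ge-M(t'-t)\qquad(t<t'\text{ in }F,\ v\in V).\tag{4.1}$$
For $v$ in a basis contained in $V$, the functions $\varphi_v(t)+Mt$ are nondecreasing on $F$. By Lebesgue's theorem, $\psi|_F$ has a derivative $z$ at almost every $t\in F$. We may also take $t$ to be a density point of $\operatorname{cl}F$. Then $uz$ is a cluster point of $\Delta_s(t,u)$ for both $u$. Moreover, as $t'\to t$ there are points $t_1<t'<t_{-1}$ of $F$ with
$$t_{\pm1}-t'=o(|t'-t|),\qquad\psi(t_{\pm1})=\psi(t)+(t'-t)z+o(|t'-t|).\tag{4.2}$$

(a) If $f^\uparrow(t,u_0)\ne\emptyset$, there is $n$ with $\Delta_s(t,u_0)\in ne-C$ for $0<s<1/n$. Split these points into countably many sets $F$ with constant $u_0,n$ and diameter less than $1/n$. Then (4.1) holds with a bounded open $V\subseteq-u_0C^+$.

Use the inclusion at $t_{u_0}$ together with (4.2). This gives $\Delta_s(t,u)\in uz+o(1)-C$ for both $u$, so $uz+\operatorname{int}C\subseteq f^\uparrow(t,u)$. Since $uz$ is a cluster point, also $f^\uparrow(t,u)\subseteq uz+C$.

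(b) Consider the points $t$ at which the two cones span $Z$. Choose a basis $w_1(t),\dots,w_m(t)$ in $C^+$, signs $u_i$ and an integer $n$ with
$$\langle w_i(t),\Delta_s(t,u_i)\rangle\ge-n\qquad(0<s<1/n).\tag{4.3}$$
Split the points into countably many sets $F$ with constant $n,u_1,\dots,u_m$ and diameter less than $1/n$. Coordinates depend continuously on the basis. After a further countable splitting, each $w_i(F)$ therefore lies in a ball $U_i$, and there are nonempty open sets $V,V'$ with
$$V\subseteq\sum_i[0,2]\,u_iw_i,\qquad V'\subseteq\sum_i[0,2]\,w_i\qquad\text{for all choices }w_i\in U_i.$$
For $t<t'$ in $F$, apply (4.3) at $t$ if $u_i=1$ and at $t'$ if $u_i=-1$. This proves (4.1) with $M=2mn$.

Now fix $t\in F$ satisfying (4.2), and let $t'\to t$ arbitrarily. Applying (4.3) at $t_{u_i}$ gives
$$\langle w_i(t_{u_i}),\psi(t')-\psi(t)-(t'-t)z\rangle\ge-o(|t'-t|)\qquad(i=1,\dots,m).$$
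Hence $V'\subseteq D_t(1)\cap D_t(-1)$, and both cones have nonempty interior. Discard a null set so that (DYS) holds for $\varphi_w$ whenever $w$ is rational. The two cones then have the same rational points, and so the same closure $D$.

The cluster points give $\varphi_w^\downarrow(t,u)\le u\langle w,z\rangle$ for all $w$. By (DYS), equality holds for all rational $w$ in the two cones. Now (WR) yields $f^\downarrow(t,u)=uz+D^+$. The last assertion follows from Lemma 3.1. ∎

Among the ruled pairs, corners are subject to further restrictions. These replace Young's theorem.

**Theorem 4.2.** *Let $(A_1,A_{-1})$ denote the pair at $t$.*

(a) *The points that have a kink weight form an $\mathcal H^{(m-1)/2}$-null set.*

(b) *The points where the pair is a corner with $\dim(\operatorname{lin}A_1+\operatorname{lin}A_{-1})=k$ form an $\mathcal H^{k/2}$-null set if $k\ge1$, and a countable set if $k=0$.*

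(c) *The points where the pair is a corner with $\dim(\operatorname{lin}A_1\cap\operatorname{lin}A_{-1})\le1$ form a Lebesgue null set.*

*Proof.* Let $E_k$ consist of the points having a kink weight with at least $m-k$ rational coordinates. There are countably many choices for these coordinates, their values and the number $r$. For each choice, Proposition 2.3 applies to the remaining $k$ coordinates. So $E_k$ is $\mathcal H^{k/2}$-null, or countable if $k=0$.

(a) A kink weight can be scaled to have a coordinate $\pm1$. The set thus lies in $E_{m-1}$.

(b) The space $V$ of Lemma 3.2 projects isomorphically onto some $m-k$ coordinates. Each nonempty open subset of $V$ contains a point at which these are rational. The set thus lies in $E_k$.

(c) By Theorem 4.1 we may assume that $\operatorname{lin}A_1\cap\operatorname{lin}A_{-1}=\mathbb R\ell(t)$ with $|\ell(t)|=1$. By Lemma 3.2, the vectors of an orthonormal basis of $\ell(t)^\perp$ and their negatives can be written as $w_i(t)-w_i'(t)$, with $w_i(t)\in D_t(1)$ and $w_i'(t)\in D_t(-1)$. Choose also a kink weight $w(t)$.

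Fixing its rational $r$ and an integer $n$, we split the set into countably many pieces $F$ on which
$$\langle w(t)-w(t'),\xi\rangle\ge2/n,\qquad\langle w_i(t)-w_i'(t'),\xi\rangle\ge-2n$$
for $t<t'$ and $\xi=(\psi(t')-\psi(t))/(t'-t)$. Split further so that $w$, $w_i'$ and $\ell$ oscillate by at most $\varepsilon$ on $F$.

The first inequality gives $2n\le n^2\varepsilon|\xi|$. By the second, each coordinate of $\xi$ in $\ell(t)^\perp$ has modulus at most $(1+n^2)\varepsilon|\xi|$. For $\varepsilon$ small in terms of $n$ and $m$, it follows that $|\xi|\le2|\langle\ell_0,\xi\rangle|$, where $\ell_0$ is a fixed value of $\ell$ on $F$. With $p=\langle\ell_0,\psi\rangle$ we obtain
$$|t'-t|\le n\,|w(t')-w(t)|\,|p(t')-p(t)|\qquad(t,t'\in F).$$
So $p|_F$ has an inverse, which extends to a Lipschitz function $h$ on $\mathbb R$. For every $\varepsilon'>0$, the set $p(F)$ is a countable union of sets on which $h$ is $\varepsilon'$-Lipschitz. Hence $h'=0$ almost everywhere on $p(F)$, and $F=h(p(F))$ is null. ∎

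For two criteria a trace of Luzin's theorem remains.

**Corollary 4.3.** *If $m=2$, then the pair at almost every $t$ satisfies*
$$A_u=\emptyset\ \Longrightarrow\ A_{-u}=Z\qquad(u=\pm1).\tag{Lu}$$

*Proof.* Let $A_u=\emptyset$, so that $\varphi_w^\downarrow(t,u)=+\infty$ for some $w\in C^+$. By Theorem 4.1(b) we may assume $D_t(-u)\subseteq\mathbb R_+w$. By Theorem 4.2(a) we may assume that $w$ is not a kink weight. Hence $D_t(-u)=\{0\}$, that is, $A_{-u}=Z$. ∎

Apart from corners, there are no other restrictions.

**Theorem 4.4.** *Let $(A_1,A_{-1})$ be ruled and not a corner. If $m=2$, assume also* (Lu). *Then the pair is realized almost everywhere.*

*Proof.* We may assume that both sets are interior. We look for a unit vector $\ell$ as in Definition 2.1(b) and for $z,v\in Z$. Writing $\mu_u(\omega)=\lim_{\lambda\to\infty}u\langle\omega,z+\lambda v\rangle$, we require for each $u$:

- if $A_u\ne\emptyset$, then $\mu_u\ge\iota_{A_u}$ on $\operatorname{ri}D(A_u)$;
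- if $A_u=\emptyset$, then $\mu_u(\omega_u)=+\infty$ for some $\omega_u\in\ell^\perp\cap\operatorname{int}C^+$.

Only weights in $\ell^\perp$ occur here, so $z$ and $v$ may afterwards be projected onto $\ell^\perp$. We then apply Proposition 3.6 with $B_u$ dense in $A_u\cap\ell^\perp$ and $\eta$ small, and conclude by Lemma 3.4. Note that the first requirement holds whenever $uz\in A_u$ and $uv\in0^+A_u$. There are four cases.

(i) *The sets $A_1$ and $-A_{-1}$ meet.* Take $z$ in the intersection and $v=0$.

(ii) *They are nonempty and disjoint.* Since the pair is not a corner, $0^+A_1\cap(-0^+A_{-1})$ contains some $v$ but not $-v$. For one $u$ we thus have $uv\in0^+A_u$ and $-uv\notin0^+A_u$. The functional $u\langle\cdot,v\rangle$ is nonnegative and not identically zero on $D(A_u)$. So it is positive on $\operatorname{ri}D(A_u)$, and $\mu_u=+\infty$ there. Choose $z$ with $-uz\in A_{-u}$.

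(iii) *We have $A_u=\emptyset\ne A_{-u}$.* We first find $\omega_u\in\ell^\perp\cap\operatorname{int}C^+$ outside $D(A_{-u})$. If $A_{-u}=Z$, take any $\omega_u\in\operatorname{int}C^+$ and choose $\ell\perp\omega_u$. Otherwise $m\ge3$, and $D(A_{-u})\setminus\{0\}$ is a nonempty, proper, relatively closed subset of the connected set $\ell^\perp\setminus\{0\}$. It is therefore not relatively open, so it is strictly contained in $\ell^\perp\cap\operatorname{int}C^+$.

As $\omega_u\notin D(A_{-u})$, there is $v$ with $-uv\in0^+A_{-u}$ and $u\langle\omega_u,v\rangle>0$. Choose $z$ with $-uz\in A_{-u}$.

(iv) *Both sets are empty.* Then $m\ge3$. Take linearly independent $\omega_1,\omega_{-1}\in\operatorname{int}C^+$ and $\ell$ orthogonal to both. Take $z=0$ and $v$ with $\langle\omega_u,v\rangle=u$. ∎

The table collects the results. For a corner, $k$ denotes $\dim(\operatorname{lin}A_1\cap\operatorname{lin}A_{-1})$.

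| Pair of lower derivatives | Possible on a non-null set? | Reference |
|---|---|---|
| Denjoy pair | yes, almost everywhere | 3.5 |
| neither Denjoy nor ruled | no | 4.1 |
| $m=2$, violating (Lu) | no | 4.3 |
| any other pair that is not a corner | yes, almost everywhere | 4.4 |
| corner, $k\ge3$ | yes | 3.7 |
| corner, $k\le1$, or $k=2$ and $\operatorname{lin}A_1=\operatorname{lin}A_{-1}$ | no | 4.2 |

We do not decide the remaining case of corners with $k=2$ and $\operatorname{lin}A_1\ne\operatorname{lin}A_{-1}$. There the sum of the two lineality spaces has dimension at least three, so by Lemma 3.2 the case only arises for $m\ge4$. For two and three criteria the classification is complete. For a single derivative it is complete in all dimensions.

**Corollary 4.5.** *For almost every $t$, the set $f^\downarrow(t,1)$ is empty, contains a line, or is a translate of a cone. Every element of $\mathcal G$ of one of these kinds is the first member of a pair that is realized almost everywhere. At almost every $t$ where $f'(t,1)$ exists, it is a translate of $C$ or empty.*

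*Proof.* The restrictions follow from Theorem 4.1. Proposition 3.5 realizes translated cones. If $A$ is empty or contains a line, apply Theorem 4.4 to $(A,Z)$. ∎

The value $\emptyset$ does occur, and Luzin's theorem fails without any exceptional point.

**Corollary 4.6.** *For every $m\ge2$ there is a continuous $\psi$ with $f'(t,1)=\emptyset$ for every $t\in\mathbb R$. One can have $f'(t,1)=f'(t,-1)=\emptyset$ for every $t$ if and only if $m\ge3$.*

*Proof.* Use cases (iii) and (iv) in the proof of Theorem 4.4. Emptiness of $f^\downarrow$ comes from Proposition 3.6(a), which holds at every point, and $f^\uparrow\subseteq f^\downarrow$. For $m=2$, Corollary 4.3 excludes the second possibility. ∎

Finally, the bound on corners has a direct meaning for weighted-sum solutions of (VOP).

**Corollary 4.7.** *For every $\psi:\mathbb R\to\mathbb R^m$, the points where the pair is a corner form an $\mathcal H^{(m-1)/2}$-null set. So do the points that are sharp local minimizers of $\langle w,\psi\rangle$ for some $w\in C^+$. For suitable continuous $\psi$, both sets have Hausdorff dimension $1/2$ if $m=2$ and dimension $1$ if $m=3$, and they contain a set of positive measure if $m\ge4$.*

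*Proof.* Points of both sets have kink weights, so Theorem 4.2(a) gives the bound. For the examples, take $w\in\operatorname{int}C^+$ and the corner $A_1=A_{-1}=\{z\mid\langle w,z\rangle\ge1\}$. Apply Proposition 3.7 with $k=\min\{m-1,3\}$. At each point $t$ of the resulting set, $\gamma_{t,1}(w)=\gamma_{t,-1}(w)=1$. So $t$ is a sharp local minimizer for the weight $(T_t^*)^{-1}w\in C^+$. ∎

## References

[1] Q. H. Ansari and G. M. Lee. Nonsmooth vector optimization problems and Minty vector variational inequalities. *Journal of Optimization Theory and Applications*, 145:1–16, 2010.

[2] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117:279–283, 1993.

[3] A. S. Besicovitch and I. J. Schoenberg. On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Mathematica*, 106:113–136, 1961.

[4] G. P. Crespi and C. Schrage. Applying set optimization to weak efficiency. arXiv:1403.2860.

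[5] A. Daniilidis and M. Quincampoix. Extending the Rademacher theorem to set-valued maps. *SIAM Journal on Optimization*, 34(2):1784–1798, 2024.

[6] I. Ginchev. Vector optimization problems with quasiconvex constraints. *Journal of Global Optimization*, 44:111–130.

[7] M. Gubinelli, P. Imkeller and N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum of Mathematics, Pi*, 3:e6, 2015.

[8] P. Imkeller and D. J. Prömel. Existence of Lévy's area and pathwise integration. arXiv:1404.3645.

[9] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[10] J. Rataj and L. Zajíček. Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces. arXiv:0911.4020.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] S. Saks. *Theory of the Integral*, second edition. Monografie Matematyczne 7, Warszawa–Lwów, 1937.

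[13] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

[14] L. Zajíček. Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces. arXiv:1308.2415.
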